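\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\begin{frontmatter}

\title{Away-Step Frank-Wolfe for Strongly Convex Multiobjective Optimization: Linear Convergence without a Global Linear Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With one strongly convex objective, away steps give the Frank-Wolfe method a global linear rate over every polytope. We determine how much of this theorem survives for $m$ smooth strongly convex objectives. If the away point solves a min-max problem over the current face, or over the convex hull of the active set, then every run converges linearly to a Pareto optimal point, with no further assumption. The rate depends on the run, and this cannot be avoided. For $m=2$, a rate valid for all starting points exists after almost every linear perturbation of the objectives. For each $m\ge3$, there is an open set of problems on which the method, with basic solutions of its subproblems, needs $\Theta(1/\epsilon)$ iterations from the worst starting point. On a particular biobjective problem, every common descent method that moves toward or away from combinations of a few vertices needs $\Omega(1/\sqrt\epsilon)$ steps from the worst starting point, whereas $\mathcal O(\log(1/\epsilon))$ pairwise steps suffice.
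\end{abstract}

\begin{keyword}
Multiobjective optimization \sep Frank-Wolfe method \sep Away steps \sep Linear convergence rate \sep Lower bounds
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:1}

Descent methods for multiobjective optimization improve all objectives at every step and need no weights fixed in advance. Running them from different starting points produces different Pareto optimal points. The main examples are the steepest descent method \cite{FS}, the projected gradient method \cite{GI} and the Frank-Wolfe method \cite{AFP}. Over a polytope, the last of these solves only linear programs.

The Frank-Wolfe method \cite{FW} can converge sublinearly even for one strongly convex objective \cite{CC}. The classical remedy is the away step \cite{Wolfe,GM86}. Garber and Hazan \cite{GH} gave a variant with a global linear rate over polytopes, and Lacoste-Julien and Jaggi \cite{LJ} proved such a rate for the away-step method itself. Decomposition-invariant methods, which use the current face in place of an active set, are analyzed in \cite{GaM,BZ,WPP,Garber}. All of these results concern one objective.

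Gon\c{c}alves, Gon\c{c}alves and Melo \cite{GGM} introduced away steps for several objectives and proved linear convergence under additional conditions. Fan and Tang \cite{FT} set out to avoid an extra inequality assumed there, and proposed a pairwise method for that purpose. Their analysis bounds the number of consecutive maximal steps by counting active constraints. That count is valid for away steps, but a pairwise step can also release constraints, so we use none of their convergence statements. The question behind both papers is whether strong convexity alone makes away steps linearly convergent, or whether pairwise steps are really needed.

We answer this question for strongly convex objectives with Lipschitz gradients. The method is Algorithm \ref{alg}. It draws the away point from the current face, from the convex hull of the active set, or from the active set itself.
\begin{itemize}
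\item With the first two choices, \emph{every run converges linearly} to a Pareto optimal point, over every polytope and for every $m$ (Theorem \ref{th:run}). The constants depend on the run. With the third choice this fails on an open set of problems (Proposition \ref{pr:atom}).
\item With the first two choices and $m=2$, almost every linear perturbation of a problem has a \emph{global} linear rate, valid for all starting points (Theorem \ref{th:two}). This is false for every $m\ge3$: on an open set of problems the worst-case complexity is $\Theta(1/\epsilon)$ (Theorem \ref{th:lower}(ii)).
\item No bound of the type in \cite{LJ} holds even for $m=2$. On a fixed tetrahedron, with identity Hessians and a vertex as starting point, $\Omega(1/\epsilon)$ iterations are needed for objectives that depend on $\epsilon$ (Theorem \ref{th:lower}(i)).
\item Other subproblems or step sizes do not restore a global rate. For each $s$, there is a biobjective problem on which every common descent method that moves toward or away from combinations of $s$ vertices needs $\Omega(1/\sqrt\epsilon)$ steps in the worst case. Suitable pairwise steps converge linearly on the same problem (Theorem \ref{th:sep}).
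\end{itemize}
The negative results on Algorithm \ref{alg} assume that its linear programs return basic solutions, as the simplex method does. The positive results do not need this. To our knowledge, Theorem \ref{th:run} is the first linear convergence theorem for multiobjective away steps without extra conditions, and Theorem \ref{th:sep} is the first separation of away steps from pairwise steps in this setting.

Sect.~\ref{sec:2} collects notation and three lemmas. Sect.~\ref{sec:3} states the algorithm. Sect.~\ref{sec:4} proves the convergence results, Sect.~\ref{sec:5} proves the lower bounds, and Sect.~\ref{sec:6} concludes.

\section{Preliminaries}\label{sec:2}

Norms are Euclidean, $[m]=\{1,\dots,m\}$, and $\preceq$ is the componentwise order. Let $\cA\subset\R^n$ be a finite set of \emph{atoms}, and let $\cP=\conv\cA$ have diameter $D>0$. If $\cP$ is given by inequalities, $\cA$ is its set of vertices. We consider
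\begin{equation}\label{prob}
\min\ F(x)=(f_1(x),\dots,f_m(x))^\top\quad\text{s.t. }x\in\cP .
\end{equation}
The following assumption holds throughout.

\begin{assumption}
Each $f_j$ is continuously differentiable near $\cP$. On $\cP$ it is $\mu$-strongly convex and its gradient is $L$-Lipschitz, where $0<\mu\le L$.
\end{assumption}

A point $x\in\cP$ is \emph{Pareto optimal} if no $y\in\cP$ has $F(y)\preceq F(x)$ and $F(y)\ne F(x)$. Let $\Lambda$ be the unit simplex of $\R^m$, and write $f_w=\sum_jw_jf_j$ for $w\in\Lambda$. We measure accuracy by the merit function $U$ of \cite{TFY}:
\[
\sigma(x,y)=\min_{j\in[m]}\,[f_j(x)-f_j(y)],\qquad U(x)=\max_{y\in\cP}\sigma(x,y).
\]
It is continuous and nonnegative on $\cP$. For $m=1$ it is the usual optimality gap.

\begin{lemma}\label{le:merit}
Let $x,z\in\cP$ and $\beta\ge0$ satisfy $f_j(z)\le f_j(x)-\beta$ for all $j$. Then
\[
U(z)\le U(x)-\beta,\qquad \|z-x\|^2\le 8U(x)/\mu .
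\]
Moreover, $U(x)=0$ if and only if $x$ is Pareto optimal.
\end{lemma}
\begin{proof}
The first inequality follows from $\sigma(z,y)\le\sigma(x,y)-\beta$. Strong convexity gives $\sigma(x,(x+z)/2)\ge\mu\|z-x\|^2/8$, which proves the second. If $U(x)=0$, the second inequality shows that $F(z)\preceq F(x)$ forces $z=x$. If $U(x)>0$, some point improves every objective.
\end{proof}

\begin{lemma}\label{le:ray}
Let $K$ be a polytope and $z\in K$. For all sufficiently small $\rho>0$, we have $z+\rho(x-z)/\|x-z\|\in K$ for every $x\in K\setminus\{z\}$.
\end{lemma}
\begin{proof}
Constraints that are active at $z$ hold on the whole ray from $z$ through $x$. The other constraints hold on a ball around $z$.
\end{proof}

Let $\cQ$ be the finite family of convex hulls of nonempty subsets of $\cA$. It contains all nonempty faces of $\cP$. The next lemma is a qualitative form of the key inequality in \cite{LJ,PR}.

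\begin{lemma}\label{le:pw}
There is $\delta>0$ such that, for all $Q\in\cQ$, $x\in Q$ and $w\in\Lambda$,
\[
U(x)\le\frac{G^2}{2\mu\delta^2},\qquad\text{where }G=\max_{u\in\cP,\,v\in Q}\ip{\nabla f_w(x)}{v-u}.
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{le:ray} at the origin to each polytope $Q-\cP$, and let $\delta$ be a common radius. For $y\in\cP$ this gives $\ip{\nabla f_w(x)}{x-y}\le G\|x-y\|/\delta$. Hence
\[
\sigma(x,y)\le f_w(x)-f_w(y)\le \frac G\delta\|x-y\|-\frac\mu2\|x-y\|^2\le\frac{G^2}{2\mu\delta^2}.\qedhere
\]
\end{proof}

\section{Algorithms}\label{sec:3}

For $x\in\cP$ and a nonempty compact set $Q\subseteq\cP$, the Frank-Wolfe subproblem of \cite{AFP} and the away subproblem are
\begin{equation}\label{sub}
\gamma^{FW}(x)=\max_{u\in\cP}\min_{j\in[m]}\ip{\nabla f_j(x)}{x-u},\qquad
\gamma^{A}(x,Q)=\max_{v\in Q}\min_{j\in[m]}\ip{\nabla f_j(x)}{v-x}.
\end{equation}
Convexity gives $\gamma^{FW}(x)\ge U(x)$. We consider three choices of the set $Q_k$ used at iteration $k$.
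\begin{itemize}
\item In the \emph{face version}, $Q_k$ is the smallest face of $\cP$ containing $x^k$. This version is decomposition-invariant.
\item In the \emph{hull version}, $x^k$ is stored as a convex combination of atoms, with weight vector $\alpha^k$ and support $S_k$. Here $Q_k=\conv S_k$.
\item In the \emph{atom version}, the same weights are stored and $Q_k=S_k$.
\end{itemize}
In the last two versions the subproblem solutions come with weight vectors. The weight vector of the away point is supported on $S_k$, and $\alpha^k$ is updated by the same affine formula as $x^k$. The \emph{maximal away step} is the largest step that keeps the point in $\cP$ (face version) or keeps the weights nonnegative (other versions).

\begin{algorithm}[h]
\caption{Away-Step Frank-Wolfe Algorithm for Multiobjective Optimization}\label{alg}
\begin{algorithmic}
\State Choose $x^0\in\cP$.
\For{$k=0,1,\dots$}
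\State Compute solutions $u^k$ and $v^k$ of \eqref{sub} with $x=x^k$ and $Q=Q_k$. Stop if $\gamma^{FW}(x^k)=0$.
\State Set $\gamma_k=\max\{\gamma^{FW}(x^k),\gamma^A(x^k,Q_k)\}$.
\If{$\gamma_k=\gamma^{FW}(x^k)$}
\State Set $d^k=u^k-x^k$ and $\lambda_{k,\max}=1$.
\Else
\State Set $d^k=x^k-v^k$, and let $\lambda_{k,\max}$ be the maximal away step.
\EndIf
\State Set $x^{k+1}=x^k+\lambda_kd^k$, where $\lambda_k$ satisfies \eqref{step}.
\EndFor
\end{algorithmic}
\end{algorithm}

A run that stops is continued as a constant sequence. The step size is any number satisfying
\begin{equation}\label{step}
\min\Big\{\lambda_{k,\max},\frac{\gamma_k}{L\|d^k\|^2}\Big\}\le\lambda_k\le\lambda_{k,\max},\qquad
f_j(x^{k+1})\le f_j(x^k)-\frac{\lambda_k\gamma_k}2\quad\forall j\in[m].
\end{equation}
The left endpoint is the usual short step, and it satisfies \eqref{step} by smoothness. The backtracking rule of \cite{FT}, adapted there from \cite{PNAJ}, also satisfies \eqref{step} once $L$ is enlarged to bound its accepted estimates.

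Maximizing the minimum of $m$ affine functions over a convex hull is a linear program in the weights and one free variable. Apart from sign constraints it has $m+1$ constraints, so a basic solution has at most $m$ positive weights. We call a run \emph{basic} if every $u^k$ and $v^k$ is a convex combination of at most $m$ atoms.

An away step with $\lambda_k=\lambda_{k,\max}$ is \emph{bad}, and every other step is \emph{good}. Put $\nu=\dim\cP+1$ in the face version and $\nu=|\cA|$ otherwise.

\begin{lemma}\label{le:step}
The following statements hold in all three versions.
\begin{itemize}
\item[(i)] We have $\lambda_k\le\gamma_k/(\mu\|d^k\|^2)$, and each step decreases every $f_j$ by at least $\frac\mu2\|x^{k+1}-x^k\|^2$.
\item[(ii)] A good step decreases every $f_j$ by at least $\frac12\min\{\gamma_k,\gamma_k^2/(L\|d^k\|^2)\}$.
\item[(iii)] Any $\nu$ consecutive steps include a good one.
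\end{itemize}
\end{lemma}
\begin{proof}
Some $j$ has $\ip{\nabla f_j(x^k)}{d^k}=-\gamma_k$. For this $j$, strong convexity and \eqref{step} give
\[
-\lambda_k\gamma_k+\frac\mu2\lambda_k^2\|d^k\|^2\le-\frac{\lambda_k\gamma_k}2 .
\]
Together with \eqref{step}, this proves (i). A good step has $\lambda_k\ge\min\{1,\gamma_k/(L\|d^k\|^2)\}$, which proves (ii). A bad step lowers $\dim Q_k$ in the face version and $|S_k|$ in the other versions. No away step is taken when $Q_k$ is a single point, so (iii) follows.
\end{proof}

\begin{remark}\label{re:gap}
The pairwise subproblem of \cite{FT} optimizes $u$ and $v$ together. Its value is
\[
\gamma^{PW}=\max_{u\in\cP,\,v\in Q}\min_{j\in[m]}\ip{\nabla f_j(x)}{v-u}.
\]
For $m=1$ we have $\gamma^{PW}=\gamma^{FW}+\gamma^A$, and the global rate follows from Lemma \ref{le:pw}. For $m\ge2$ only $\gamma^{PW}\ge\gamma^{FW}+\gamma^A$ holds in general, because the two problems in \eqref{sub} can have different dual weights.
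\end{remark}

\section{Convergence Analysis}\label{sec:4}

We first show that the whole sequence converges. We then prove a linear rate for each run, and a global linear rate for almost every biobjective problem.

\subsection{Asymptotic Convergence}

\begin{theorem}\label{th:sub}
In all three versions, $x^k$ converges to a Pareto optimal point $x^*$ with $F(x^*)\preceq F(x^k)$ for all $k$. With $C_0=\max\{LD^2,U(x^0)\}$, we have
\[
\frac\mu8\|x^k-x^*\|^2\le U(x^k)\le\frac{2C_0}{\lfloor k/\nu\rfloor}\qquad(k\ge\nu).
\]
\end{theorem}
\begin{proof}
The values $U(x^k)$ do not increase. Since $\gamma_k\ge U(x^k)$, Lemmas \ref{le:merit} and \ref{le:step} give $U(x^{k+1})\le U(x^k)-U(x^k)^2/(2C_0)$ at a good step. Such a step raises $1/U$ by at least $1/(2C_0)$, which proves the upper bound. Lemma \ref{le:merit} also gives $\|x^l-x^k\|^2\le8U(x^k)/\mu$ for $l\ge k$. So the sequence is Cauchy, and its limit satisfies $U(x^*)=0$. The remaining claims follow by letting $l\to\infty$.
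\end{proof}

\subsection{Linear Convergence}

The next proof does not compare the away gap with the pairwise gap. It uses an away point on the ray from the limit through the current iterate. This reverses the argument of \cite{GM86} for interior solutions, which extends the ray from the iterate through the solution.

\begin{theorem}\label{th:run}
Consider any run of the face or hull version, with limit $x^*$. Let $\rho\in(0,D]$ satisfy Lemma \ref{le:ray} at $x^*$ for all $Q\in\cQ$ that contain $x^*$. Then there is a constant $C$, depending on the run, such that
\[
\|x^k-x^*\|\le C\Big(1-\frac{\mu\rho^2}{4LD^2}\Big)^{k/(2\nu)}\qquad\forall k\ge0 .
\]
\end{theorem}
\begin{proof}
We may assume that the run does not stop. Put $r_k=\|x^k-x^*\|>0$ and $\sigma_k=\sigma(x^k,x^*)\ge0$. The members of $\cQ$ that miss $x^*$ are closed and finite in number. Hence, for all large $k$, we have $x^*\in Q_k$ and $r_k\le\rho/2$.

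For such $k$, the point $v=x^*+\rho(x^k-x^*)/r_k$ lies in $Q_k$, and $v-x^k=(\rho/r_k-1)(x^k-x^*)$. Strong convexity gives $\ip{\nabla f_j(x^k)}{x^k-x^*}\ge\sigma_k+\mu r_k^2/2$ for all $j$. Therefore
\[
\gamma_k\ge\frac{\rho}{2r_k}\Big(\sigma_k+\frac\mu2r_k^2\Big)\ge\max\Big\{\sigma_k,\ \frac\rho2\sqrt{2\mu\sigma_k}\Big\}.
\]
Let $q=\mu\rho^2/(4LD^2)\le1/4$. By Lemma \ref{le:step}(ii), a good step gives $\sigma_{k+1}\le(1-q)\sigma_k$. Bad steps do not increase $\sigma_k$, so $\sigma_k=\mathcal O((1-q)^{k/\nu})$.

Finally, Lemma \ref{le:step}(i) gives
\[
\frac\mu2\|x^{l+1}-x^l\|^2\le\sigma_l-\sigma_{l+1}\le\sigma_l .
\]
Summing the resulting bounds on $\|x^{l+1}-x^l\|$ over $l\ge k$ proves the theorem.
\end{proof}

\begin{remark}
The proofs of Theorems \ref{th:sub} and \ref{th:run} remain valid when $[m]$ is replaced by a compact set of scalarizations of $F$ with common constants $\mu$ and $L$. They therefore also cover vector optimization with a nonpolyhedral ordering cone.
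\end{remark}

\begin{definition}
Algorithm \ref{alg} has a \emph{global linear rate} on Problem \eqref{prob} if there are $C>0$ and $q\in(0,1)$ such that $U(x^k)\le C(1-q)^k$ for all $k$ and all runs from all starting points.
\end{definition}

Write $\Pi_V$ for the orthogonal projection onto a subspace $V$. A problem with $m=2$ is \emph{nondegenerate} if the following conditions hold for the affine hull $E$ of each nonempty subset of $\cA$, with direction space $V$.
\begin{itemize}
\item[(N1)] If $\dim V\ge1$, no $x\in E\cap\cP$ has $\Pi_V\nabla f_1(x)=\Pi_V\nabla f_2(x)=0$.
\item[(N2)] For all $x\in\cA$ and $I\subseteq\{1,2\}$, the vectors $\Pi_V\nabla f_j(x)$, $j\in I$, have rank $\min\{|I|,\dim V\}$.
\end{itemize}

\begin{theorem}\label{th:two}
Let $m=2$. The problem with objectives $f_j+\ip{c_j}{\cdot}$ is nondegenerate for Lebesgue almost every $(c_1,c_2)\in\R^{2n}$. For each nondegenerate problem there is $q\in(0,1)$ such that every run of the face or hull version satisfies
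\[
\frac\mu8\|x^k-x^*\|^2\le U(x^k)\le(1-q)^{\lfloor k/\nu\rfloor}U(x^0).
\]
\end{theorem}
\begin{proof}
There are finitely many spaces $E$. Condition (N2) fails only on a finite union of proper algebraic sets. For fixed $E$, the set where (N1) fails is closed. Given $c_1$, strong convexity allows at most one $x\in E\cap\cP$ with $\Pi_V(\nabla f_1(x)+c_1)=0$. Failure of (N1) then confines $c_2$ to a proper affine subspace. Fubini's theorem proves the first claim.

Now fix a nondegenerate problem. Consider any $Q\in\cQ$, any $x\in Q$ with $\gamma^{FW}(x)>0$, and any direction $d$ that the algorithm may select there, with gap $\gamma$. Since $\gamma\ge U(x)$, Lemmas \ref{le:merit} and \ref{le:step} reduce the theorem to a uniform bound $\gamma^2/\|d\|^2\ge cU(x)$ with $c>0$.

Suppose that no such bound holds. Then there are a fixed $Q$ and a sequence $(x_i,d_i,\gamma_i)$ with $x_i\to\bar x\in Q$ and
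\begin{equation}\label{contra}
\gamma_i^2/\|d_i\|^2=o(U(x_i)).
\end{equation}
In particular $\gamma_i/\|d_i\|\to0$ and $\gamma_i\to0$. By the minimax theorem, there are $w^i,\tilde w^i\in\Lambda$ with
\[
\gamma^{FW}(x_i)=\max_{u\in\cP}\ip{\nabla f_{w^i}(x_i)}{x_i-u},\qquad
\gamma^{A}(x_i,Q)=\max_{v\in Q}\ip{\nabla f_{\tilde w^i}(x_i)}{v-x_i}.
\]
Passing to a subsequence, we may assume that both weight sequences converge, with $w^i\to w$, and that all $d_i$ are of the same type.

\emph{Case 1: $\bar x$ is not a vertex of $Q$.} Let $V\ne\{0\}$ be the direction space of the smallest face of $Q$ containing $\bar x$. The constraints of $Q$ that are active at $\bar x$ are constant along $V$. So there is $\rho>0$ such that $x_i+e\in Q$ for all large $i$ and all $e\in V$ with $\|e\|\le\rho$. It follows that
\[
\|\Pi_V\nabla f_{w^i}(x_i)\|\le\gamma_i/\rho,\qquad\|\Pi_V\nabla f_{\tilde w^i}(x_i)\|\le\gamma_i/\rho .
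\]
In the limit $\Pi_V\nabla f_w(\bar x)=0$, so (N1) forces $\Pi_V(\nabla f_1-\nabla f_2)(\bar x)\ne0$. We also have
\[
\nabla f_{w^i}-\nabla f_{\tilde w^i}=(w_1^i-\tilde w_1^i)(\nabla f_1-\nabla f_2).
\]
Thus $|w^i_1-\tilde w^i_1|=\mathcal O(\gamma_i)$, and
\[
\max_{u\in\cP,\,v\in Q}\ip{\nabla f_{w^i}(x_i)}{v-u}\le\gamma^{FW}(x_i)+\gamma^A(x_i,Q)+\mathcal O(\gamma_i)=\mathcal O(\gamma_i).
\]
Lemma \ref{le:pw} gives $U(x_i)=\mathcal O(\gamma_i^2)$. As $\|d_i\|\le D$, this contradicts \eqref{contra}.

\emph{Case 2: $\bar x$ is a vertex of $Q$.} Then $\bar x\in\cA$. Suppose first that $d_i=u_i-x_i$ are Frank-Wolfe directions. Let $H$ be the face of $\cP$ that minimizes $\ip{\nabla f_w(\bar x)}{\cdot}$, and let $V$ be its direction space.

The pair $(u_i,w^i)$ is a saddle point, so $u_i$ minimizes $\ip{\nabla f_{w^i}(x_i)}{\cdot}$ over $\cP$. For large $i$, every vertex outside $H$ exceeds this minimum by at least a fixed positive amount. Hence $u_i\in H$, and any vertex decomposition of $x_i$ has weight $\mathcal O(\gamma_i)$ outside $H$. The distance from $d_i$ to $V$ is therefore $\mathcal O(\gamma_i)=o(\|d_i\|)$. So a subsequence of $d_i/\|d_i\|$ converges to a unit vector $e\in V$.

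Let $I$ be the support of $w$. For $j\in I$ and large $i$, the saddle point property gives $\ip{\nabla f_j(x_i)}{d_i}=-\gamma_i$. Hence $\ip{\nabla f_j(\bar x)}{e}=0$, and the vectors $\Pi_V\nabla f_j(\bar x)$, $j\in I$, do not span $V$. They are also linearly dependent, since $\Pi_V\nabla f_w(\bar x)=0$. This contradicts (N2).

For away directions the same argument applies, with $Q$, $\tilde w^i$ and $-\nabla f_j$ in place of $\cP$, $w^i$ and $\nabla f_j$.
\end{proof}

\section{Worst-Case Examples}\label{sec:5}

In this section $\cP$ is a simplex and $\cA$ is its vertex set, so the face and hull versions coincide. The main examples contain a face that is best for one weighting of the linearized objectives and worst for another. The first weighting blocks Frank-Wolfe steps, and the second blocks away steps.

\subsection{Failure of the Global Linear Rate}

Write $x=(z,a,b)\in\R^{m-1}\times\R\times\R$, and let $V=\{a=b=0\}$. Let $\Phi\subset V$ be a simplex with $m$ vertices that contains the origin in its relative interior. With $e_1$ the first unit vector of $\R^{m-1}$, set
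\[
\cP=\conv(\Phi\cup\{v_a,v_b\}),\qquad v_a=(e_1,1,0),\quad v_b=(-e_1,0,1).
\]
We denote the last two coordinates of a vector by $a(\cdot)$ and $b(\cdot)$. On $\cP$ they are the barycentric coordinates of $v_a$ and $v_b$. Near a relative interior point of $\Phi$, the set $\cP$ coincides with $\{a\ge0,\ b\ge0\}$.

\begin{definition}
Let $F$ be $C^2$ near a relative interior point $\bar x$ of $\Phi$. Put $g_j=\nabla f_j(\bar x)$ and $g_w=\nabla f_w(\bar x)$. We call $\bar x$ a \emph{conflict point} if the following conditions hold.
\begin{itemize}
\item[(C1)] There are $w,w'\in\Lambda$, with all entries of $w+w'$ positive, such that
\[
\Phi=\arg\min_{x\in\cP}\ip{g_w}{x}=\arg\max_{x\in\cP}\ip{g_{w'}}{x}.
\]
\item[(C2)] The space $\{d\in V:\ip{g_j}{d}=0\ \forall j\}$ is spanned by a unit vector $\tau$.
\item[(C3)] Some vector $h$ with $a(h)\ge0$ and $b(h)=-1$ satisfies $\ip{g_j}{h}<0$ for all $j$.
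\end{itemize}
\end{definition}

\begin{lemma}\label{le:slow}
Let $\bar x$ be a conflict point and let $B\ge1$. There is $c_0>0$ such that the following holds for all sufficiently small $\eta>0$. Apply any version of Algorithm \ref{alg} to the objectives $\tilde f_j=f_j+\ip{c_j}{\cdot}$, where $\|c_j\|\le B\eta$, and let $U$ be their merit function. If $\|x^0-\bar x\|\le B\eta$ and $b(x^0)\ge\eta$, then every basic run satisfies
\[
U(x^k)\ge c_0\eta\qquad\text{for all }k\le c_0/\eta .
\]
\end{lemma}
\begin{proof}
For a vector $d$, let $d^\perp=d-\ip d\tau\tau$. Write $\xi_k=x^k-\bar x=t_k\tau+\xi_k^\perp$. We prove by induction that
\begin{equation}\label{ind}
|t_k|\le K\eta,\qquad\|\xi_k^\perp-\xi_0^\perp\|\le\eta/2
\end{equation}
for $k\le c_0/\eta$, where $K\ge B$ is chosen in Step 3. The positive constants $c$ and $C$ may change from line to line. They do not depend on $K$, $\eta$, $k$ or the run. We take $\eta$ small in terms of $K$.

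Assume \eqref{ind} at iteration $k$, and drop the index. Put $y(\cdot)=a(\cdot)+b(\cdot)$. Since $\tau\in V$, we have
\[
\eta/2\le b(x)\le y(x)\le C\eta,\qquad\|\xi^\perp\|\le C\eta,\qquad\eta/2\le\|\xi\|\le CK\eta .
\]
The point $x+b(x)h$ is feasible. By (C3), it improves each $\tilde f_j$ by at least $c\eta$. So \eqref{ind} implies $U(x)\ge c\eta$, and the run does not stop at $x$.

Let $p$ be the selected subproblem solution, so that $d=\pm(p-x)$. Put $(\omega,\omega')=(w,w')$ for a Frank-Wolfe step and $(\omega,\omega')=(w',w)$ for an away step. By (C1), both $\ip{g_w}{u-\bar x}$ and $-\ip{g_{w'}}{u-\bar x}$ lie between $c\,y(u)$ and $Cy(u)$ for every $u\in\cP$. For both types of step, therefore,
\begin{equation}\label{block}
\ip{g_\omega}{d}\ge c\,y(p)-C\eta,\qquad\text{and}\qquad\ip{g_{\omega'}}{d}\ge c\eta\ \text{ if }p\in\Phi .
\end{equation}
On the other hand, $\|\nabla\tilde f_j(x)-g_j\|\le C\|\xi\|$, so
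\begin{equation}\label{slope}
\ip{g_j}{d}\le-\gamma+C\|\xi\|\,\|d\|\qquad\forall j\in[m].
\end{equation}
Averaging \eqref{slope} with the weights $\omega$ and using \eqref{block}, we obtain
\begin{equation}\label{small}
\gamma+c\,y(p)\le C\eta+C\|\xi\|\,\|d\|\le C\|\xi\| .
\end{equation}

\emph{Step 1: $\|d^\perp\|\le C\|\xi\|$.} Define
\[
N(e)=|a(e)|+|b(e)|+\max\{0,\max_j\ip{g_j}{e}\}.
\]
If $N(e)=0$, then $e\in V$ and all $\ip{g_j}e\le0$. Also $\ip{g_w+g_{w'}}e=0$ by (C1), so all $\ip{g_j}e$ vanish, and $e\in\R\tau$ by (C2). The function $N$ is continuous and positively homogeneous, and $N(e)=N(e^\perp)$. Compactness now gives $\|e^\perp\|\le CN(e)$ for all $e$. By \eqref{slope} and \eqref{small}, we have $N(d)\le C\|\xi\|$.

\emph{Step 2: $\|d\|\ge c$.} The point $p$ uses at most $m$ vertices. If $p\notin\Phi$, it omits a vertex of $\Phi$. The weight of that vertex in $x$ is bounded below, so $\|d\|\ge c$.

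If $p\in\Phi$, then \eqref{block} and \eqref{slope} give $\eta\le C\|\xi\|\,\|d\|$. By (C2) and strong convexity, $\operatorname{sign}(t)\ip{\nabla f_j(\bar x+t\tau)}{\tau}\ge\mu|t|$ for all $j$. The points $x\pm c\tau$ are feasible, so
\[
\gamma\ge\gamma^{FW}(x)\ge c|t|-C\eta .
\]
Combining these bounds with the first inequality of \eqref{small} yields $\|\xi\|\le C(\gamma+\eta)\le C\|\xi\|\,\|d\|$. Again $\|d\|\ge c$.

Let $\Delta=\lambda d$, and mark quantities at the next iterate by a plus sign. Lemma \ref{le:step}(i), \eqref{small} and Steps 1 and 2 give, for small $\eta$,
\begin{equation}\label{move}
\lambda\le CK\eta,\qquad\|\Delta^\perp\|\le CK\eta\lambda\le CK^2\eta^2,\qquad|t_+-t|\ge c\lambda .
\end{equation}

\emph{Step 3: the coordinate $t$ stays small.} Let $H=\nabla^2f_\omega(\bar x)$ and $\beta=\ip{H\tau}\tau\ge\mu$. Integrate the expansion $\nabla f_\omega(\bar x+e)=g_\omega+He+o(\|e\|)$ along the step. For small $\eta$, the remainder and the added linear terms contribute at most $C\eta\lambda$. Therefore
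\[
\tilde f_\omega(x_+)-\tilde f_\omega(x)\ge\lambda\ip{g_\omega}d+\frac12\ip{H(\xi+\xi_+)}{\Delta}-C\eta\lambda
\ge\frac\beta2(t_+^2-t^2)-C\eta\lambda .
\]
The second inequality uses \eqref{block}, together with $\|\xi^\perp+\xi_+^\perp\|\le C\eta$ and
\[
|t+t_+|\,\|\Delta^\perp\|\le CK^2\eta^2\lambda\le\eta\lambda .
\]
By Lemma \ref{le:step}(i), we also have $\tilde f_\omega(x_+)-\tilde f_\omega(x)\le-\frac\mu2(t_+-t)^2$. With \eqref{move}, this gives
\[
\beta(t_+^2-t^2)+\mu(t_+-t)^2\le C_1\eta\,|t_+-t|,
\]
where $C_1$ does not depend on $K$. If $|t_+|>|t|$, the left side is at least $2\mu|t_+|\,|t_+-t|$. Thus $|t_+|\le\max\{|t|,C_1\eta/(2\mu)\}$. The choice $K=\max\{B,C_1/(2\mu)\}$ preserves the first inequality in \eqref{ind}.

By \eqref{move}, each step changes $\xi^\perp$ by at most $CK^2\eta^2$. So the second inequality in \eqref{ind} persists for $k\le c_0/\eta$ when $c_0$ is small enough. Decreasing $c_0$ further if necessary gives $U(x^k)\ge c_0\eta$.
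\end{proof}

\begin{theorem}\label{th:lower}
The following statements hold for basic runs of all three versions of Algorithm \ref{alg}.
\begin{itemize}
\item[(i)] There are a tetrahedron, a vertex $x^0$ and a constant $c>0$ with the following property. For each small $\epsilon>0$, there are two quadratic objectives with identity Hessians and uniformly bounded coefficients for which every run from $x^0$ with $L=1$ has $U(x^k)>\epsilon$ for all $k\le c/\epsilon$.
\item[(ii)] For each $m\ge3$, there are a simplex $\cP\subset\R^{m+1}$ and a strongly convex quadratic problem with the following property. On every $C^2$ problem sufficiently close to it in the $C^2(\cP)$ norm, the number of iterations needed to reach $U\le\epsilon$ from the worst starting point is $\Theta(1/\epsilon)$. For each small $\epsilon$, the lower bound holds for all runs from a nonempty open set of starting points.
\end{itemize}
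\end{theorem}
\begin{proof}
(i) Take $m=2$ and $\Phi=\conv\{v_1,v_2\}$, where $v_1=(1,0,0)$ and $v_2=(-1,0,0)$. Let
\[
f_1=\tfrac12\|x\|^2+a+2b,\qquad f_2=\tfrac12\|x\|^2-2a-b .
\]
The origin is a conflict point, with $w=(1,0)$, $w'=(0,1)$, $\tau=(1,0,0)$ and $h=(0,1,-1)$.

Let $0<\eta\le1/10$, and run the algorithm on $\tilde f_1=f_1$ and $\tilde f_2=f_2-6\eta z$ from $x^0=v_1$. The first step is a Frank-Wolfe step. For $v=v_1,v_2,v_a,v_b$, the pairs $(\ip{\nabla\tilde f_j(v_1)}{v_1-v})_{j=1,2}$ are, respectively,
\[
(0,0),\qquad(2,\,2-12\eta),\qquad(-1,2),\qquad(0,\,3-12\eta).
\]
The dual weights $(1/3,2/3)$ show that $\gamma_0=2-8\eta$ and that the unique solution is $u^0=(1-4\eta)v_2+4\eta v_b$. Since $L=\mu=1$, \eqref{step} and Lemma \ref{le:step}(i) force $\lambda_0=\gamma_0/\|d^0\|^2$. This gives
\[
x^1=\frac{\eta}{1+4\eta^2}\,(4+4\eta,\ 0,\ 2-8\eta).
\]
Hence $\|x^1\|\le6\eta$ and $b(x^1)\ge\eta$. Apply Lemma \ref{le:slow} from $x^1$, with $B=6$ and $\eta=2\epsilon/c_0$.

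(ii) Put $Z=z_2+\dots+z_{m-1}$ and
\begin{gather*}
f_1=\tfrac12\|x\|^2+\tfrac12z_1z_2+Z+a+2b,\qquad f_2=\tfrac12\|x\|^2+Z-2a-b,\\
f_{i+1}=\tfrac12\|x\|^2-z_i\qquad(2\le i\le m-1).
\end{gather*}
All Hessian eigenvalues lie in $[1/2,3/2]$. We show that every nearby problem has a conflict point.

For $x=(z_1,z_2,0,\dots,0)$, consider the system
\begin{equation}\label{sys}
\Pi_V\Big(\nabla f_1+\sum_{i=2}^{m-1}\alpha_i\nabla f_{i+1}\Big)(x)=0,\qquad
\Pi_V\Big(\nabla f_2+\sum_{i=2}^{m-1}\alpha'_i\nabla f_{i+1}\Big)(x)=0 .
\end{equation}
It has $2m-2$ equations in the $2m-2$ unknowns $(z_1,z_2,\alpha,\alpha')$. It is solved by $z_1=z_2=0$ and $\alpha_i=\alpha_i'=1$. At this solution, the first components of the two vector equations have linearizations $(m-1)z_1+z_2/2$ and $(m-1)z_1$. The derivative of the remaining components with respect to $(\alpha,\alpha')$ is minus the identity. So the Jacobian is block triangular and invertible.

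A $C^2$-small change of $F$ is a $C^1$-small change of \eqref{sys}. The perturbed system therefore has a nearby solution $(\bar x,\alpha,\alpha')$, and $\bar x$ lies in the relative interior of $\Phi$. We check the three conditions for the perturbed problem.

Normalize $(1,0,\alpha)$ and $(0,1,\alpha')$ to obtain $w,w'\in\Lambda$. Then $g_w$ and $g_{w'}$ are orthogonal to $V$. By continuity, the last two coordinates of $g_w$ are positive and those of $g_{w'}$ are negative. This proves (C1).

The vectors $\Pi_Vg_3,\dots,\Pi_Vg_m$ are independent by continuity. By \eqref{sys}, their span contains $\Pi_Vg_1$ and $\Pi_Vg_2$. Since $\dim V=m-1$, this proves (C2).

For $h=(0,1/m,\dots,1/m,1,-1)$, every unperturbed slope at the origin is at most $-1/m$. So (C3) holds by continuity.

Lemma \ref{le:slow}, with $c_j=0$, $B=2$ and $\eta=2\epsilon/c_0$, now gives the lower bound. Theorem \ref{th:sub} gives the upper bound.
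\end{proof}

The unperturbed problem in part (i) has no global linear rate, by Lemma \ref{le:slow}. So the exceptional set in Theorem \ref{th:two} can be nonempty. Part (ii) shows that Theorem \ref{th:two} does not extend to any $m\ge3$.

\subsection{Away Steps versus Pairwise Steps}

The next result does not depend on how directions or step sizes are computed. Call a feasible sequence an \emph{$s$-radial descent sequence} if, for every $k$,
\[
F(x^{k+1})\preceq F(x^k),\qquad x^{k+1}=x^k+\lambda_k(p^k-x^k),
\]
where $\lambda_k\in\R$ and $p^k$ is a convex combination of at most $s$ vertices. Basic runs of Algorithm \ref{alg} are $m$-radial. They remain so if one rescales the gradients, changes the selection rule, or uses any feasible step size that increases no objective. For $m=1$, the away-step method of \cite{LJ} is $1$-radial and has a global linear rate.

Part (ii) below adapts the decomposition argument that List and Simon \cite{LS} used for working set selection.

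\begin{theorem}\label{th:sep}
\begin{itemize}
\item[(i)] Let $s\ge1$ and $\rho=1/(s+1)$. Let $\cP$ be the unit simplex of points $x=(z,a,b)\in\R^{s+1}\times\R\times\R$, let $\bar x=(\rho,\dots,\rho,0,0)$, and let
\[
f_1=\tfrac12\|x-\bar x\|^2+a+2b,\qquad f_2=\tfrac12\|x-\bar x\|^2-2a-b .
\]
For $0<\eta\le\rho^2/24$, every $s$-radial descent sequence from $x^0=(1-\eta)\bar x+\eta(0,0,1)$ satisfies
\[
U(x^k)\ge\eta/2\qquad\text{for all }k\le\rho/(60\sqrt\eta).
\]
\item[(ii)] Consider any Problem \eqref{prob} over the unit simplex $\cP$ of $\R^n$. For every $x\in\cP$ there is a feasible pairwise step $x_+=x+\lambda(u-v)$, where $u,v\in\cP$ each use at most $m$ vertices, such that
\[
F(x_+)\preceq F(x),\qquad U(x_+)\le\Big(1-\frac{\mu}{2n^2L}\Big)U(x).
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Put $r_k=\|x^k-\bar x\|$ and $E_k=r_k^2/2$, and let $a_k,b_k$ be the last two coordinates of $x^k$. We have $E_0\le\eta^2$, so $f_1(x^k)\le f_1(x^0)\le3\eta$. Hence
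\[
a_k+2b_k\le3\eta,\qquad 2a_k+b_k\le6\eta,\qquad r_k\le\sqrt{6\eta}\le\rho/2 .
\]
One of the first $s+1$ coordinates of $p^k$ vanishes. Thus $\|p^k-x^k\|\ge\rho/2$, and
\begin{equation}\label{lam}
|\lambda_k|\le2(r_k+r_{k+1})/\rho .
\end{equation}
If $\lambda_k\ge0$, descent of $f_1$ and the update formula give
\[
E_{k+1}-E_k\le3\eta\lambda_k,\qquad b_k-b_{k+1}\le\lambda_kb_k\le3\eta\lambda_k .
\]
If $\lambda_k<0$, descent of $f_2$ and the update formula give
\[
E_{k+1}-E_k\le|\lambda_k|\,(6\eta-b(p^k)),\qquad b_k-b_{k+1}\le|\lambda_k|\,b(p^k).
\]
In both cases,
\begin{equation}\label{pot}
E_{k+1}-E_k\le6\eta|\lambda_k|,\qquad(b_k-E_k)-(b_{k+1}-E_{k+1})\le6\eta|\lambda_k| .
\end{equation}

The first inequality in \eqref{pot} and \eqref{lam} imply $r_{k+1}\le r_k+24\eta/\rho$. Hence $r_k\le24\eta(k+1)/\rho$, and \eqref{lam} gives $\sum_{i<k}|\lambda_i|\le144\eta k^2/\rho^2$. For $k\le\rho/(60\sqrt\eta)$, summing the second inequality in \eqref{pot} yields
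\[
b_k\ge\eta-\eta^2-864\eta^2k^2/\rho^2\ge0.7\eta .
\]
Replacing $(a_k,b_k)$ by $(a_k+b_k,0)$ keeps the point feasible and lowers both objectives by exactly $b_k(1-a_k)$. Therefore $U(x^k)\ge0.7\eta(1-3\eta)\ge\eta/2$.

(ii) Let $y$ attain $U(x)$, and put $r=\|y-x\|$. Match the positive entries of $y-x$ greedily with its negative entries. This gives $y-x=\sum_{i=1}^nd_i$, where each $d_i$ is zero or transfers at most $x_l-y_l$ from one coordinate $l$ to another. Hence $x+d_i\in\cP$ and $\|d_i\|^2\le2r^2$.

By strong convexity, the average $d=(y-x)/n$ of these vectors satisfies
\[
\ip{\nabla f_j(x)}{d}\le-\frac1n\Big(U(x)+\frac\mu2r^2\Big)\qquad\forall j\in[m].
\]
Taking a basic solution of the min-max problem over $\conv\{d_1,\dots,d_n\}$, we obtain a convex combination $d$ of at most $m$ of the $d_i$ with the same property. It is a multiple of some $u-v$ of the required form. Put $\theta=\mu/(2nL)$ and $x_+=x+\theta d\in\cP$. Then
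\[
f_j(x_+)-f_j(x)\le-\frac\theta n\Big(U(x)+\frac\mu2r^2\Big)+L\theta^2r^2=-\frac{\mu}{2n^2L}U(x).
\]
Lemma \ref{le:merit} completes the proof.
\end{proof}

\subsection{Away Steps from a Single Vertex}

For one objective, the away subproblem always has a vertex solution. For two objectives, restricting it to vertices destroys even the conclusion of Theorem \ref{th:run}. The last part of the following proof uses the summability argument of Canon and Cullum \cite{CC}.

\begin{proposition}\label{pr:atom}
There are a tetrahedron $\cP$, a vertex $v$, a nonempty $C^2$-open set of strongly convex biobjective problems, and a nonempty open set of starting points with positive weight on $v$, for which every basic run of the atom version has infinite length. For these runs and every $p>1$, neither $\|x^k-x^*\|$ nor $U(x^k)$ is $\mathcal O(k^{-p})$.
\end{proposition}
\begin{proof}
Write $x=(z_1,z_2,b)$. Let $\cP$ have apex $v=(0,0,1)$ and a triangular base in $\{b=0\}$ with the origin in its relative interior. Take
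\[
f_1=\tfrac12\|x\|^2+z_2+3b,\qquad f_2=\tfrac12\|x\|^2-z_2-b .
\]
The origin minimizes $f_1+f_2$ over $\cP$, so $U(0)=0$. At the origin, both objectives have slope $-1$ along $(0,2,-1)$, and $f_2$ has slope $1$ along $-v$.

Choose a small closed ball $O$ around the origin that meets no facet other than the base. If $O$ is small enough, then for all nearby problems no point of $O\cap\cP$ with $b>0$ is Pareto optimal, and $\ip{\nabla f_2(x)}{x-v}>0$ on $O\cap\cP$. If $x^0$ is close to the origin and the perturbation is small, then $U(x^0)$ is small. By Lemma \ref{le:merit}, the whole run then stays in $O$. Take such an $x^0$ in the interior of $\cP$.

No step moves away from $v$, because that is not a descent direction for $f_2$. An away step from any other vertex increases $b$. Each $u^k$ and $v^k$ lies on an edge of $\cP$, so $\|d^k\|$ is bounded below. For the same reason a Frank-Wolfe step has $\lambda_k<1$, and it gives $b(x^{k+1})\ge(1-\lambda_k)b(x^k)$.

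Thus $b(x^k)>0$ for all $k$, while $b(x^k)\to0$ by Theorem \ref{th:sub}. This forces $\sum_k\lambda_k=\infty$, so the run has infinite length. In particular $\sum_k\|x^k-x^*\|=\infty$.

Finally, Lemmas \ref{le:merit} and \ref{le:step}(i) and the Cauchy-Schwarz inequality give
\[
\sum_{i=k}^{2k-1}\|x^{i+1}-x^i\|\le\sqrt{2kU(x^k)/\mu}.
\]
If $U(x^k)=\mathcal O(k^{-p})$ with $p>1$, summing over $k=1,2,4,\dots$ would give finite length, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:6}

For smooth strongly convex objectives, away steps over a face or over the convex hull of the active set make every run converge linearly. A rate that is uniform in the starting point holds for almost every biobjective problem. For basic runs it fails on an open set of problems for each $m\ge3$, where the worst-case complexity is $\Theta(1/\epsilon)$. No common descent method that moves toward or away from combinations of a bounded number of vertices has a global linear rate on all problems, whereas suitable pairwise steps always achieve one on the simplex. This supports the decision in \cite{FT} to optimize the two endpoints of a direction together.

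We do not know whether some $s$-radial descent method attains $\mathcal O(1/\sqrt\epsilon)$ on every problem, which would match Theorem \ref{th:sep}(i).

\end{document}
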